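# A short proof of Marchina's comparison inequality for separately convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a separately convex function of independent centered random variables. Marchina (*Bernoulli* **24** (2018) 2906–2933) considered the case where the effect of replacing one variable by zero is bounded, above and below, by square integrable functions of that variable. He showed that $Z-\mathbb E[Z]$ is then dominated, for the test functions $x\mapsto(x-t)_+^2$, by an explicit sum of independent symmetric random variables. We give a short and self-contained proof of this theorem under its original hypotheses. We subtract a chord and a parabola from the test function, and Rolle's theorem then replaces the extremal distributions and the case analysis of the original argument. We also recover the companion moment inequality.

*Keywords:* comparison inequalities; concentration inequalities; generalized moments; martingale method; separately convex functions

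## 1. Introduction

Let $X_1,\dots,X_n$ be independent centered random variables in a vector space $E$, and let $F:E^n\to\mathbb R$ be measurable and convex in each argument. We study the upper deviations from its mean of the random variable $Z$, assumed integrable, where
$$Z:=F(X_1,\dots,X_n),\qquad Z^{(k)}:=F(X_1,\dots,X_{k-1},0,X_{k+1},\dots,X_n).$$
Write $\mathcal F_k$ for the $\sigma$-field generated by $X_1,\dots,X_k$, with $\mathcal F_0$ trivial, and $\mathcal F_n^k$ for the one generated by the $X_j$ with $j\ne k$. The corresponding conditional expectations are $\mathbb E_k$ and $\mathbb E_n^k$. As in Marchina [7], centering is meant in a sense for which Jensen's inequality applies, such as a zero Bochner mean in a separable Banach space. Convexity and centering are used only through the resulting inequality
$$\mathbb E_n^k[Z]\ge Z^{(k)}\quad\text{almost surely.}\tag{1.1}$$

Two classes of test functions will appear. The class $\mathcal H_+^2$ consists of the functions $x\mapsto\int(x-t)_+^2\,\nu(dt)$, where $\nu$ is a nonnegative Borel measure. We write $X\preceq_{\mathcal H_+^2}Y$ when $\mathbb E[\varphi(X)]\le\mathbb E[\varphi(Y)]$ on this class. By Tonelli's theorem, it is enough to test the functions $x\mapsto(x-t)_+^2$. These belong to the second class,
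$$\mathcal C:=\{\varphi:\mathbb R\to\mathbb R\ :\ \varphi\text{ is differentiable, and }\varphi,\ \varphi'\text{ are convex}\},$$
which is stable under translations and under the addition of affine functions. Each $\varphi\in\mathcal C$ has an affine minorant, so $\mathbb E[\varphi(Y)]$ exists in $(-\infty,+\infty]$ whenever $Y$ is integrable.

The main theorem of [7], restated as Theorem 2.1 below, compares $Z-\mathbb E[Z]$ with a sum of independent symmetric variables. The difficulty lies in one martingale increment: a variable $X$ with nonnegative mean and controlled tails is given, and $X-\mathbb E[X]$ must be compared with a fixed symmetric variable $\zeta$. The proof in [7], the only one we know of, builds on Bentkus [3, 4]. It constructs a family of distributions $\zeta_q$ by splicing two tails, and shows in three cases that one member dominates $X$ in the convex order. It then differentiates $\mathbb E[(\zeta_q-\mathbb E[\zeta_q]-t)_+^2]$ in $q$ and determines the sign of the derivative in five cases.

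We work on the test function instead. The variable $\zeta$ puts no mass in a certain interval $(-m,m)$. After subtracting a chord from $\varphi$, we may suppose that $\varphi(\pm m)=0$. With $\varphi_+:=\max(\varphi,0)$, the whole comparison is then
$$\mathbb E[\varphi(X-\mathbb E[X])]\le\mathbb E[\varphi_+(X)]\le\mathbb E[\varphi_+(\zeta)]=\mathbb E[\varphi(\zeta)].\tag{1.2}$$
The second inequality follows directly from the hypothesis on the tails. For the first, we bound $\varphi$ by the sum of a parabola and a nondecreasing function. Centering lowers the expectation of the parabola because it lowers the second moment. It lowers the other term because $\mathbb E[X]\ge0$.

Several ingredients are classical. The chord is that of Hoeffding's lemma [6]. A parabola tangent to the test function at one point and meeting it at another goes back to Bennett [1]. Bentkus [2, Lemma 4.4] used it for $(x-t)_+^2$ and variables bounded from above, and this is the argument closest to ours. What we add is that the error made by the parabola outside $[-m,m]$ is monotone, so that it can be kept and no boundedness is needed. Pinelis [9] studied a different kind of centering bound, of the form $\mathbb E[f(X-\mathbb E[X])]\le c_f\,\mathbb E[f(X)]$. The passage from one variable to $n$ is the martingale method of Yurinskii [13] and of Pinelis and Sakhanenko [11]. We combine it with (1.1) as in [7]; see also Pinelis [8, Section 4].

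Throughout, $\varepsilon,\varepsilon_1,\dots,\varepsilon_n$ are Rademacher variables and $U,U_1,\dots,U_n$ are uniform on $(0,1)$. They are all independent of each other and of $(X_1,\dots,X_n)$. For a real random variable $\xi$ and $0<u<1$, set $Q_\xi(u):=\inf\{x:\mathbb P(\xi>x)\le u\}$. This function is nonincreasing and satisfies
$$Q_\xi(u)>t\iff u<\mathbb P(\xi>t).\tag{1.3}$$
In particular, $Q_\xi(U)$ has the law of $\xi$.

Section 2 states the two main results of [7]. Section 3 states the one-dimensional inequalities behind (1.2). All proofs are in Section 4.

## 2. Main results

**Theorem 2.1** ([7, Theorem 2.1]). *Suppose that, for each $k$, there are nonnegative $\sigma(X_k)$-measurable variables $T_k,W_k\in\mathbb L^2$ with*
$$-T_k\le Z-Z^{(k)}\le W_k\quad\text{almost surely.}\tag{2.1}$$
*Let $\xi_1,\dots,\xi_n$ be nonnegative random variables satisfying, for every $k$ and every real $t$,*
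$$\max\big(\mathbb E[(T_k-t)_+],\,\mathbb E[(W_k-t)_+]\big)\le\mathbb E[(\xi_k-t)_+].\tag{2.2}$$
*Then*
$$Z-\mathbb E[Z]\ \preceq_{\mathcal H_+^2}\ \sum_{k=1}^n\varepsilon_kQ_{\xi_k}(U_k/2).\tag{2.3}$$

**Remark 2.2.** When the $\xi_k$ are integrable, our proof gives the comparison for every $\varphi\in\mathcal C$. In [7, Remark 2.2], the extension to the nondecreasing members of $\mathcal C$ is deduced from a result of Pinelis [10].

The second result allows the bounds in (2.1) to contain a factor depending on the other variables.

**Theorem 2.3** ([7, Theorem 2.3]). *Let $r>2$. Suppose that, for each $k$,*
$$-T_k\psi_k\le Z-Z^{(k)}\le W_k\psi_k\quad\text{almost surely,}\tag{2.4}$$
*where $T_k,W_k,\psi_k\in\mathbb L^r$ are nonnegative, $T_k$ and $W_k$ are $\sigma(X_k)$-measurable, and $\psi_k$ is $\mathcal F_n^k$-measurable. If the nonnegative variables $\xi_k$ satisfy (2.2), then*
$$\|(Z-\mathbb E[Z])_+\|_r^2\le(r-1)\sum_{k=1}^n\|\mathbb E_{k-1}[\psi_k]\|_r^2\,\|Q_{\xi_k}(U_k/2)\|_r^2.\tag{2.5}$$

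The factor $r-1$ is misprinted as $p-1$ in [7].

## 3. Comparison inequalities for one random variable

The first lemma is the key step. It shows that centering costs no more than taking the positive part of the test function.

**Lemma 3.1.** *Let $m>0$, and let $\varphi\in\mathcal C$ vanish at $-m$ and at $m$. If $X\in\mathbb L^2$ and $\mathbb E[X]\ge0$, then*
$$\mathbb E[\varphi(X-\mathbb E[X])]\le\mathbb E[\varphi_+(X)].$$

From it we deduce the following comparison, which takes the place of [7, Lemma 4.6(ii)].

**Lemma 3.2.** *Let $\xi$ be nonnegative and integrable, and set $\zeta:=\varepsilon Q_\xi(U/2)$. Let $X\in\mathbb L^2$ satisfy $\mathbb E[X]\ge0$ and, for both signs,*
$$\mathbb E[(\pm X-t)_+]\le\mathbb E[(\xi-t)_+]\quad\text{for all }t\ge0.\tag{3.1}$$
*Then $\mathbb E[\varphi(X-\mathbb E[X])]\le\mathbb E[\varphi(\zeta)]$ for every $\varphi\in\mathcal C$.*

## 4. Proofs of the results of Sections 2 and 3

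### 4.1. Proofs of Section 3

**Proof of Lemma 3.1.** By convexity, $a:=-\varphi'(-m)/(2m)$ is nonnegative. Put
$$g(x):=\varphi(x)-a(x^2-m^2),\qquad h(x):=g(x)\mathbb 1_{|x|>m}.$$
Then $g(\pm m)=0$ and $g'(-m)=0$. By Rolle's theorem, $g'$ also vanishes at some $c\in(-m,m)$. Since $g'$ is convex, it is nonpositive on $[-m,c]$ and nonnegative elsewhere. Hence $g\le0$ on $[-m,m]$, and $g$ is nondecreasing on $(-\infty,-m]$ and on $[m,\infty)$. It follows that $g\le h$ and that $h$ is nondecreasing on $\mathbb R$.

Let $\mu:=\mathbb E[X]\ge0$. We have $g(X-\mu)\le h(X-\mu)\le h(X)$ and $\mathbb E[(X-\mu)^2]\le\mathbb E[X^2]$. Therefore
$$\mathbb E[\varphi(X-\mu)]=\mathbb E\big[a\big((X-\mu)^2-m^2\big)+g(X-\mu)\big]\le\mathbb E\big[a(X^2-m^2)+h(X)\big].$$
These expectations exist because $g$ and $h$ have a quadratic minorant. The last integrand equals $\varphi(X)$ if $|X|>m$ and is nonpositive otherwise, so it is at most $\varphi_+(X)$. $\square$

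**Proof of Lemma 3.2.** Let $m:=Q_\xi(1/2)$, and suppose first that $m>0$. Clearly $|\zeta|\ge m$. For $t\ge m$ we have $\mathbb P(\xi>t)\le1/2$, so (1.3) gives
$$\mathbb P(\pm\zeta>t)=\tfrac12\,\mathbb P\big(U<2\,\mathbb P(\xi>t)\big)=\mathbb P(\xi>t).$$
In particular, $\zeta$ is integrable. Integrating this identity and using (3.1), we get
$$\mathbb E[(\pm X-t)_+]\le\mathbb E[(\pm\zeta-t)_+]\quad\text{for all }t\ge m.\tag{4.1}$$

Both $X-\mathbb E[X]$ and $\zeta$ are centered, so we may subtract an affine function from $\varphi$ and assume that $\varphi(\pm m)=0$. Then $\varphi$ is nonpositive on $[-m,m]$ and nonnegative outside, whence $\varphi_+(\zeta)=\varphi(\zeta)$. Taylor's formula at $\pm m$ gives
$$\varphi_+(x)=\varphi'(m)(x-m)_+-\varphi'(-m)(-x-m)_++\int_m^\infty\big[\varphi''(t)(x-t)_++\varphi''(-t)(-x-t)_+\big]\,dt.$$
Thus $\varphi_+$ is a nonnegative mixture of the functions tested in (4.1), and $\mathbb E[\varphi_+(X)]\le\mathbb E[\varphi_+(\zeta)]$. Together with Lemma 3.1, this proves (1.2).

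If $m=0$, apply the above to $\max(\xi,\delta)$ and let $\delta\downarrow0$. This replaces $\zeta$ by $\varepsilon\max(|\zeta|,\delta)$, which changes $\varphi(\zeta)$ by at most the oscillation of $\varphi$ on $[-\delta,\delta]$. $\square$

### 4.2. Proofs of Section 2

Set
$$M_k:=\mathbb E_k[Z]-\mathbb E[Z],\qquad D_k:=\mathbb E_k[Z-Z^{(k)}],\qquad\zeta_k:=\varepsilon_kQ_{\xi_k}(U_k/2).$$
Under either (2.1) or (2.4), $Z^{(k)}$ is integrable. Independence gives $\mathbb E_k[Z^{(k)}]=\mathbb E_{k-1}[Z^{(k)}]$. From this and (1.1),
$$M_k-M_{k-1}=D_k-\mathbb E_{k-1}[D_k]\qquad\text{and}\qquad\mathbb E_{k-1}[D_k]\ge0.\tag{4.2}$$

**Proof of Theorem 2.1.** If some $\xi_j$ is not integrable, then $\mathbb E[(\zeta_j)_+]=\infty$. By independence, $\mathbb E[(\sum_k\zeta_k-t)_+^2]=\infty$ for every $t$, and (2.3) is trivial. So assume that the $\xi_k$ are integrable, and let $\varphi\in\mathcal C$.

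By (2.1), $-T_k\le D_k\le W_k$. Condition on $X_1,\dots,X_{k-1}$. This fixes $M_{k-1}$ and leaves the laws of $T_k$ and $W_k$ unchanged. By (2.2) and (4.2), the conditional law of $D_k$ almost surely satisfies the hypotheses of Lemma 3.2 with $\xi=\xi_k$. Apply that lemma to $\varphi(M_{k-1}+s+\cdot\,)$ and take expectations. We obtain, for every real $s$,
$$\mathbb E[\varphi(M_k+s)]\le\mathbb E[\varphi(M_{k-1}+\zeta_k+s)].\tag{4.3}$$
Integrating in $s$ against the law of $R_k:=\zeta_{k+1}+\dots+\zeta_n$ gives
$$\mathbb E[\varphi(M_k+R_k)]\le\mathbb E[\varphi(M_{k-1}+R_{k-1})],\qquad k=1,\dots,n.$$
Since $M_n+R_n=Z-\mathbb E[Z]$ and $M_0+R_0=\sum_k\zeta_k$, chaining these inequalities proves the theorem and Remark 2.2. $\square$

**Proof of Theorem 2.3.** We use the two-point inequality of Bonami [5]: for $r>2$ and real $x,y$,
$$\big(\mathbb E[|x+\varepsilon y|^r]\big)^{2/r}\le x^2+(r-1)y^2.\tag{4.4}$$
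We recall the standard proof. The case $x=0$ is clear. For $x\ne0$, let $G(y):=\mathbb E[|x+\varepsilon y|^r]>0$ and $f:=G^{2/r}$. Then $f(0)=x^2$ and $f'(0)=0$. Moreover, by Jensen's inequality,
$$f''\le\tfrac2r\,G^{2/r-1}G''=2(r-1)\,G^{2/r-1}\,\mathbb E[|x+\varepsilon y|^{r-2}]\le2(r-1),$$
and (4.4) follows.

Put $v_k:=\mathbb E_{k-1}[\psi_k]=\mathbb E_k[\psi_k]$. By (2.4), $-v_kT_k\le D_k\le v_kW_k$. As in [7] and Rio [12], we argue by recursion: it suffices to show that
$$\|(M_k)_+\|_r^2\le\|(M_{k-1})_+\|_r^2+(r-1)\|v_k\|_r^2\,\|\zeta_k\|_r^2.\tag{4.5}$$
If $v_k=0$ almost surely, then $M_k=M_{k-1}$ and (4.5) holds. Otherwise we may assume that $\xi_k\in\mathbb L^r$, because $\|\zeta_k\|_r\ge\|\xi_k\|_r$.

Given $X_1,\dots,X_{k-1}$, the factor $v_k$ is a nonnegative constant. So the argument for (4.3) applies with $v_k\xi_k$ in place of $\xi_k$. Take $\varphi(x)=x_+^r$ and $s=0$, and then average over $\varepsilon_k$ using (4.4):
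$$\mathbb E[(M_k)_+^r]\le\mathbb E\big[|(M_{k-1})_++v_k\zeta_k|^r\big]\le\mathbb E\Big[\big((M_{k-1})_+^2+(r-1)v_k^2\zeta_k^2\big)^{r/2}\Big].$$
The triangle inequality in $\mathbb L^{r/2}$ and the independence of $v_k$ and $\zeta_k$ now give (4.5). $\square$

## References

[1] Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* **57** 33–45.

[2] Bentkus, V. (2004). On Hoeffding's inequalities. *Ann. Probab.* **32** 1650–1673.

[3] Bentkus, V. (2008). An extension of the Hoeffding inequality to unbounded random variables. *Lith. Math. J.* **48** 137–157.

[4] Bentkus, V. (2010). Bounds for the stop loss premium for unbounded risks under the variance constraints. Preprint, SFB 701, Universität Bielefeld.

[5] Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier (Grenoble)* **20**(2) 335–402.

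[6] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[7] Marchina, A. (2018). Concentration inequalities for separately convex functions. *Bernoulli* **24**(4A) 2906–2933.

[8] Pinelis, I. (2006). On normal domination of (super)martingales. *Electron. J. Probab.* **11** 1049–1070.

[9] Pinelis, I. (2011). Optimal re-centering bounds, with applications to Rosenthal-type concentration of measure inequalities. arXiv:1111.2622.

[10] Pinelis, I. (2016). Convex cones of generalized multiply monotone functions and the dual cones. *Banach J. Math. Anal.* **10** 864–897.

[11] Pinelis, I.F. and Sakhanenko, A.I. (1985). Remarks on inequalities for probabilities of large deviations. *Theory Probab. Appl.* **30** 143–148.

[12] Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22** 146–163.

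[13] Yurinskii, V.V. (1974). Exponential estimates for large deviations. *Teor. Veroyatnost. i Primenen.* **19** 152–154.
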